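# A Short Proof of the Graphon-Signal Compactness and Generalization Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In "A Note on Graphon-Signal Analysis of Graph Neural Networks", Rauchwerger and Levie prove that four spaces of attributed graphons and kernels are compact in cut distance, and they bound the covering numbers. From this and a Lipschitz estimate they derive a generalization theorem for message passing neural networks (MPNNs). We give a short, self-contained proof of this whole chain. The key point is that, at a given accuracy, all kernels are approximated by blow-ups of a single finite weighted graph. As a result, 1) one elementary lemma replaces the sequence of regularity lemmas, 2) the covering argument counts colorings and never discretizes edge weights, and 3) the covering bound improves from $2^{k^2}$ to $2^k$, with the same $k$.

## 1 Introduction

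An MPNN accepts graphs of every size, so its generalization analysis benefits from a metric that compares all attributed graphs. Levie [5] used the cut distance for this purpose, building on the compactness theorem of Lovász and Szegedy [6]. Rauchwerger and Levie [7] extended the analysis to multidimensional signals, directed and signed kernels, and networks with readout.

The generalization theorem of [7] rests on a Lipschitz theorem and on a compactness and covering theorem. Most of the work goes into the latter. Its proof constructs a regular partition, equalizes the parts, tunes their number by an intermediate value argument, and passes to averages. A diagonal argument and weak compactness then give compactness, and a grid on the edge weights gives the cover.

In this note we prove all three theorems at full strength, without using any result of [5, 7].

- We construct one finite graph whose blow-ups approximate every kernel (Lemma 4.1). Sorting and rounding the blow-up gives the cover, and a nested ball argument gives compactness (Theorem 4.2). The regularity lemma of [7] becomes a corollary.
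- We prove the Lipschitz theorem by one induction in $L^1$ (Theorem 5.1).
- We deduce the generalization theorem, with its original constants, from Hoeffding's inequality (Theorem 5.2).

The sampling results of [7] are not part of this chain, and we do not treat them.

**Earlier work.** Graphon compactness has proofs by martingales, ultrafilters, exchangeability and entropy minimization; see [1] and its references. The simplest proof we know, and the closest to ours, is due to Regts and Schrijver [8]. We follow them, as does [7], in proving completeness by aligning a Cauchy sequence inside a Hilbert space. Their proof of total boundedness is qualitative. It combines a decomposition with real coefficients and the compactness of auxiliary orbit spaces, and its approximants need not be graphons. Our approximants have no free coefficients and already lie in the required space, so they can simply be counted.

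The $L^2$ decrement behind Lemma 4.1 goes back to Frieze and Kannan [3]. Using steps of fixed size together with truncation is an idea of Trevisan, Tulsiani and Vadhan [11]; see also [10]. Decompositions with coefficients of equal size appear in [2, 9]. Our contribution is to record all possible runs of this iteration in one finite graph and to base the covering argument on that graph. The product rule in our Lipschitz proof is that of [5]. The probabilistic step is the argument of Xu and Mannor [13], with the usual proof of the Bretagnolle–Huber–Carol inequality [12] built in.

## 2 Graphon-Signals and Kernel-Signals

Fix $r>0$ and $d\in\mathbb N$. A *type* consists of an interval $J\in\{[0,1],[-1,1]\}$ and a choice of whether to require symmetry. We fix one of the four types throughout. An *admissible kernel* on a set $Q$ is a function $Q^2\to J$ that is symmetric if the type requires it.

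Let $\mathcal X$ be the set of pairs $(W,f)$, where $W$ is a measurable admissible kernel on $[0,1]$ and $f:[0,1]\to[-r,r]^d$ is measurable. We identify functions that agree almost everywhere. The four types give the spaces $\mathcal{WL}_r^d$, $\mathcal{DL}_r^d$, $\mathcal{SL}_r^d$ and $\mathcal{KL}_r^d$ of [7].

For a vector $v$, the symbol $|v|$ denotes its $\ell^\infty$ norm. For a signal $h$, we put $\|h\|_1=\int|h(x)|\,dx$ and $\|h\|_\infty=\operatorname{ess\,sup}|h|$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the $L^2$ inner product and norm, and set

$$(a\otimes b)(x,y)=a(x)b(y),\qquad (T_Uh)(x)=\int_0^1U(x,y)h(y)\,dy .$$

## 3 Message Passing Neural Networks

Fix positive integers $T,K$, node dimensions $d_0=d,d_1,\dots,d_T$, message dimensions $p_0,\dots,p_{T-1}$, and an output dimension $d'$. Layer $t$ of an MPNN has message functions $\xi^{(t)}_{k,\rm rec},\xi^{(t)}_{k,\rm trans}:\mathbb R^{d_{t-1}}\to\mathbb R^{p_{t-1}}$, for $1\le k\le K$, and an update function $\mu^{(t)}:\mathbb R^{d_{t-1}+p_{t-1}}\to\mathbb R^{d_t}$.

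On input $(W,f)$, the node features $f^{(t)}=\Theta_t(W,f)$ are given by $f^{(0)}=f$ and

$$f^{(t)}=\mu^{(t)}\Big(f^{(t-1)},\ \sum_{k=1}^K\xi^{(t)}_{k,\rm rec}(f^{(t-1)})\odot T_W\,\xi^{(t)}_{k,\rm trans}(f^{(t-1)})\Big),\tag{1}$$

where $\odot$ is the coordinatewise product. A readout function $\psi:\mathbb R^{d_T}\to\mathbb R^{d'}$ gives the output $\Theta(W,f)=\psi\big(\int f^{(T)}\big)$. This is the model of [7, Section 3], with the receiver factor taken outside the integral.

## 4 Graphon-Signal Analysis

This section states the results on the space $\mathcal X$. Their proofs are in Appendices B and C.

### 4.1 The Cut Distance

The cut norms of a bounded measurable $U:[0,1]^2\to\mathbb R$ and of a signal $h:[0,1]\to\mathbb R^n$ are

$$\|U\|_\square=\sup_{A,B}\Big|\int_{A\times B}U\Big|,\qquad \|h\|_\square=\frac1n\sup_S\Big\|\int_Sh\Big\|_{\ell^1},$$

with suprema over measurable sets. The *cut metric* is

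$$d_\square\big((W,f),(V,g)\big)=\|W-V\|_\square+\|f-g\|_\square .$$

A *relabeling* $\phi$ is a measure preserving bijection between co-null subsets of $[0,1]$. It acts by $W^\phi(x,y)=W(\phi(x),\phi(y))$ and $f^\phi=f\circ\phi$. This action is isometric for $d_\square$. The *cut distance* is the pseudometric

$$\delta_\square(X,Y)=\inf_\phi d_\square(X,Y^\phi),$$

and $\widetilde{\mathcal X}$ is the associated metric quotient. For signals alone, we write $\delta_\square(h,h')=\inf_\phi\|h-(h')^\phi\|_\square$.

We use the standard fact that a finite measurable partition of $[0,1]$ can be relabeled, up to null sets, into a partition into intervals.

### 4.2 A Universal Regularity Lemma

Let $H$ be an admissible kernel on a finite set $Q$. A measurable *coloring* $\chi:[0,1]\to Q$ defines the *blow-up* $H^\chi(x,y)=H(\chi(x),\chi(y))$, which is again admissible. In the next lemma, only the coloring depends on $W$.

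**Lemma 4.1.** *For every $\eta>0$ there are a set $Q$ with $\#Q\le 2\cdot4^{1/\eta^2}$ and an admissible kernel $H$ on $Q$ with the following property. For every measurable admissible kernel $W$ on $[0,1]$, some coloring $\chi$ satisfies*

$$\|W-H^\chi\|_\square\le\eta .$$

### 4.3 Compactness and Covering Numbers

The following is the theorem of [7, Section 4.3], with $2^k$ in place of $2^{k^2}$.

**Theorem 4.2.** *For each of the four types, $(\mathcal X,\delta_\square)$ and $(\widetilde{\mathcal X},\delta_\square)$ are compact. Let $c>1$, and let $\epsilon>0$ be sufficiently small in terms of $c,r,d$. Then both spaces are covered by at most $2^k$ closed balls of radius $\epsilon$ with centers in the space, where $k=\lceil2^{2c/\epsilon^2}\rceil$.*

The proof also gives the regularity lemma of [7, Section 4.2]. Let $\mathcal I_n$ be the partition of $[0,1]$ into $n$ equal intervals. Let $X_{\mathcal I_n}$ denote the result of averaging the signal of $X$ over these intervals and its kernel over their products.

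**Corollary 4.3.** *Let $c>1$, let $\epsilon>0$ be sufficiently small in terms of $c,r,d$, and let $n\ge2^{\lceil8c/\epsilon^2\rceil}$. For every $X\in\mathcal X$, some relabeling $\phi$ satisfies $d_\square\big(X^\phi,(X^\phi)_{\mathcal I_n}\big)\le\epsilon$.*

## 5 Graphon-Signal Analysis of MPNNs

### 5.1 Lipschitz Continuity

Fix $L,B>0$. Let $\mathcal H$ be the class of MPNNs of Section 3 in which every message, update and readout function $F$ is $L$-Lipschitz for the $\ell^\infty$ norms and satisfies $|F(0)|\le B$. The next result is [7, Theorem 5.1]. That theorem also assumes Lipschitz bounds for the $\ell^1$ norms, which we do not need.

**Theorem 5.1.** *There are constants $L_{\mathcal H_t},L_{\mathcal H},B_{\mathcal H}$ such that, for all $\Theta\in\mathcal H$, $1\le t\le T$ and $X,Y\in\mathcal X$,*

1. $\delta_\square(\Theta_t(X),\Theta_t(Y))\le L_{\mathcal H_t}\,\delta_\square(X,Y)$,
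2. $|\Theta(X)-\Theta(Y)|\le L_{\mathcal H}\,\delta_\square(X,Y)$,
3. $|\Theta(X)|\le B_{\mathcal H}$.

*For fixed depth and dimensions, the constants are polynomials in $K,B,L,r$ with nonnegative coefficients.*

In particular, these maps descend to $\widetilde{\mathcal X}$, with output signals at distance zero identified. See Appendix D for the proof.

### 5.2 The Generalization Theorem

Let $\mathrm{Lip}$ be the class of $L_{\mathcal H}$-Lipschitz maps $\widetilde{\mathcal X}\to\mathbb R^{d'}$ bounded by $B_{\mathcal H}$. By Theorem 5.1, it contains $\mathcal H$. Let $C\ge1$ be an integer, and let $\nu$ be any Borel probability measure on $\mathcal P=\widetilde{\mathcal X}\times\{0,1\}^C$. Suppose that the loss $\mathcal E:\mathbb R^{d'}\times\{0,1\}^C\to\mathbb R$ satisfies

$$|\mathcal E(u,y)-\mathcal E(v,y')|\le L_{\mathcal E}\big(|u-v|+|y-y'|\big)\qquad\text{whenever }|u|,|v|\le B_{\mathcal H}.$$

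For an i.i.d. sample $(X_i,C_i)_{i=1}^N$ from $\nu$, the statistical and empirical risks are

$$\mathcal R(\Upsilon)=\int\mathcal E(\Upsilon(x),y)\,d\nu(x,y),\qquad \hat{\mathcal R}(\Upsilon)=\frac1N\sum_{i=1}^N\mathcal E(\Upsilon(X_i),C_i).$$

Let $\kappa(\epsilon)$ be the least number of closed $\epsilon$-balls, centered in $\widetilde{\mathcal X}$, that cover $\widetilde{\mathcal X}$. By Theorem 4.2, it is finite for every $\epsilon>0$. The following is [7, Theorem 5.2].

**Theorem 5.2.** *Put $L_*=L_{\mathcal E}\max\{L_{\mathcal H},1\}$ and $B_*=L_{\mathcal E}(B_{\mathcal H}+1)+|\mathcal E(0,0)|$. Fix $N\ge1$, $\epsilon>0$ and $0<p\le1$. On a measurable event of probability at least $1-p$, all $\Upsilon\in\mathrm{Lip}$ simultaneously satisfy*

$$|\mathcal R(\Upsilon)-\hat{\mathcal R}(\Upsilon)|\le2\epsilon L_*+B_*\sqrt{\frac{2\big(2^C\kappa(\epsilon)\ln2+\ln(1/p)\big)}{N}} .$$

*In particular, the bound applies to any network in $\mathcal H$ chosen using the sample.*

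See Appendix E for the proof.

## 6 Conclusion

With a fixed step size, the weak regularity iteration produces edge weights that are determined by the vertex colors. Covering the space of kernel-signals therefore reduces to counting colorings. This removes the intermediate regularity lemmas from the analysis of [7]. It also lowers the explicit bound on $\log_2\kappa(\epsilon)$ in the generalization theorem from $k^2$ to $k$.

## A Properties of the Cut Norm

We include the following standard comparisons for completeness.

**Lemma A.1.** *Let $U:[0,1]^2\to\mathbb R$ and $h:[0,1]\to\mathbb R^n$ be bounded and measurable.*

1. *If $\|U\|_\square>\eta$, then $\langle U,a\otimes b\rangle>\eta$ for some measurable $a,b:[0,1]\to\{\pm1\}$.*
2. $\|T_Uh\|_1\le4n\|U\|_\square\|h\|_\infty$.
3. $\|h\|_\square\le\|h\|_1\le2n^2\|h\|_\square$.

*Proof.* (1) The inequality holds for some $a=\pm\mathbf 1_A$ and $b=\mathbf 1_B$. Replace $a$ by $\operatorname{sign}(T_Ub)$, where $\operatorname{sign}0=1$. This does not decrease $\langle U,a\otimes b\rangle$. Then replace $b$ in the same way.

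(2) A $[0,1]$-valued function is an average of indicators: $a=\int_0^1\mathbf 1_{\{a>s\}}\,ds$. Hence $|\langle U,a\otimes b\rangle|\le\|U\|_\square$ for $[0,1]$-valued $a,b$. Splitting into positive and negative parts gives the bound $4\|U\|_\square\|a\|_\infty\|b\|_\infty$ for bounded real $a,b$. Take $b=h_i$ and $a=\operatorname{sign}(T_Uh_i)$, and sum over the channels $i$.

(3) The first inequality follows from $\|v\|_{\ell^1}\le n|v|$. For the second, test with $S=\{h_i>0\}$ and $S=\{h_i<0\}$ to get $\int|h_i|\le2n\|h\|_\square$, and sum over $i$. ∎

## B The Universal Regularity Lemma

*Proof of Lemma 4.1.* For a real function $U$ of two variables, define $\Pi U$ as follows. First replace $U(x,y)$ by $\frac12(U(x,y)+U(y,x))$ if symmetry is required, and then clip the values to $J$. Both operations fix admissible kernels and are $1$-Lipschitz in $L^2$. Thus

$$\|W-\Pi U\|_2\le\|W-U\|_2\qquad\text{for every admissible }W.\tag{2}$$

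Let $Q$ be the set of words of length at most $1/\eta^2$ in the four letters $(a,b)\in\{\pm1\}^2$. Then $\#Q\le2\cdot4^{1/\eta^2}$. Set $H(u,v)=0$ if $u,v$ are both empty or have different lengths. On pairs of words of length $m+1$, define $H$ recursively by applying $\Pi$ to the function

$$\big(u\,(a,b),\ v\,(a',b')\big)\longmapsto H(u,v)+\eta\,ab',$$

where $u,v$ have length $m$. The kernel $H$ is admissible.

Given $W$, we construct colorings $\chi_m$ by words of length $m$ such that

$$\|W-H^{\chi_m}\|_2^2\le1-m\eta^2 .\tag{3}$$

For $m=0$, color every point by the empty word. Suppose that $\chi_m$ is constructed and that $\|W-H^{\chi_m}\|_\square>\eta$. Lemma A.1(1) gives $\{\pm1\}$-valued functions $a,b$ with $\langle W-H^{\chi_m},a\otimes b\rangle>\eta$. By (2),

$$\begin{aligned}
\|W-\Pi(H^{\chi_m}+\eta\,a\otimes b)\|_2^2
&\le\|W-H^{\chi_m}\|_2^2-2\eta\langle W-H^{\chi_m},a\otimes b\rangle+\eta^2\\
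&\le1-(m+1)\eta^2 .
\end{aligned}$$

In particular, $m+1\le1/\eta^2$. Define $\chi_{m+1}(x)\in Q$ by appending the letter $(a(x),b(x))$ to $\chi_m(x)$. By the definition of $H$, we have $H^{\chi_{m+1}}=\Pi(H^{\chi_m}+\eta\,a\otimes b)$, so (3) holds for $m+1$.

By (3), the construction must stop. When it does, $\|W-H^{\chi_m}\|_\square\le\eta$. ∎

## C Compactness and Covering Numbers

*Proof of Theorem 4.2.*

**The cover.** Let $0<\epsilon<1/2$, and take $Q,H$ from Lemma 4.1 with $\eta=\epsilon-2\epsilon^2$. Put

$$\Gamma=(\epsilon^2\mathbb Z)^d\cap[-r,r]^d,\qquad q=\#(Q\times\Gamma),\qquad n_0=\big\lceil(4+2r)q/\epsilon^2\big\rceil .$$

Each coloring $\omega=(\chi,\gamma):[0,1]\to Q\times\Gamma$ defines a point $X_\omega=(H^\chi,\gamma)$ of $\mathcal X$.

Given $X=(W,f)\in\mathcal X$, take $\chi$ from Lemma 4.1, and obtain $\gamma$ by rounding each coordinate of $f$ toward zero. Then $d_\square(X,X_\omega)\le\eta+\epsilon^2$. Choose a relabeling $\phi$ for which the color classes of $\omega\circ\phi$ are intervals.

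Let $n\ge n_0$. The coloring $\omega\circ\phi$ is almost everywhere constant on all but at most $q$ intervals of $\mathcal I_n$. Give each exceptional interval a single color, and call the resulting coloring $\omega'$. This changes the signal by at most $2r$ on a set of measure at most $q/n$. It changes the kernel by at most $2$ on a set of measure at most $2q/n$. Therefore

$$d_\square(X^\phi,X_{\omega'})\le\eta+\epsilon^2+(4+2r)\frac qn\le\epsilon .\tag{4}$$

For $n=n_0$ there are at most $q^{n_0}$ possible colorings $\omega'$. By (4), the closed $\epsilon$-balls around the corresponding points $X_{\omega'}$ cover $(\mathcal X,\delta_\square)$.

As $\epsilon\to0$,

$$q\le2\cdot4^{1/\eta^2}(1+2r/\epsilon^2)^d=2^{(2+o(1))/\epsilon^2}.$$

Hence both $n_0$ and $n_0\log_2q$ are at most $2^{(2+o(1))/\epsilon^2}$. For $\epsilon$ small in terms of $c,r,d$, we conclude that

$$n_0\le2^{2c/\epsilon^2}\qquad\text{and}\qquad q^{n_0}\le2^k.\tag{5}$$

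**Completeness.** It suffices to show that every $\delta_\square$-Cauchy sequence has a convergent subsequence. Choose a subsequence with $\delta_\square(X_j,X_{j+1})<2^{-j}$. Relabel $X_2,X_3,\dots$ in turn so that $d_\square(X_j,X_{j+1})<2^{-j}$. The balls

$$\mathcal B_j=\{Y\in\mathcal X:\ d_\square(X_j,Y)\le2^{1-j}\}$$

are then nonempty and decreasing. In the Hilbert space $L^2([0,1]^2)\times L^2([0,1];\mathbb R^d)$, the set $\mathcal X$ is bounded, closed and convex, and $d_\square$ comes from a continuous norm. So each $\mathcal B_j$ is closed and convex.

Let $Z_j$ be the element of $\mathcal B_j$ of least Hilbert norm. For $l>j$ we have $Z_l\in\mathcal B_j$, and minimality gives $\langle Z_j,Z_l-Z_j\rangle\ge0$. Equivalently,

$$\|Z_l-Z_j\|_2^2\le\|Z_l\|_2^2-\|Z_j\|_2^2 .$$

The norms $\|Z_j\|_2$ are nondecreasing and bounded, so $(Z_j)$ converges in $L^2$. Its limit $Z$ lies in every $\mathcal B_j$, and hence $\delta_\square(X_j,Z)\le2^{1-j}\to0$.

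Thus $(\mathcal X,\delta_\square)$ is complete and totally bounded, and so it is compact. Compactness and the cover both pass to the quotient $\widetilde{\mathcal X}$. ∎

*Proof of Corollary 4.3.* Apply (4) and (5) with $\epsilon/2$ in place of $\epsilon$. They give $\phi$ and $Y\in\mathcal X$ with $Y_{\mathcal I_n}=Y$ and $d_\square(X^\phi,Y)\le\epsilon/2$.

Averaging does not increase either cut norm. Indeed, testing an averaged function against indicators is the same as testing the original function against $[0,1]$-valued functions, and these are averages of indicators. Hence $d_\square\big((X^\phi)_{\mathcal I_n},Y\big)\le\epsilon/2$, and the triangle inequality finishes the proof. ∎

## D Lipschitz Continuity of MPNNs

*Proof of Theorem 5.1.* Set $R_0=r$, $A_0=2d^2$, and

$$M_t=B+LR_t,\qquad R_{t+1}=B+L(R_t+KM_t^2),\qquad A_{t+1}=LA_t+LK\big(2LM_tA_t+4p_tM_t^2\big).$$

Let $X=(W,f)$, $Y=(V,g)$ and $D=d_\square(X,Y)$. We claim that the features $f^{(t)}=\Theta_t(X)$ and $g^{(t)}=\Theta_t(Y)$ satisfy

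$$\|f^{(t)}\|_\infty,\ \|g^{(t)}\|_\infty\le R_t,\qquad\|f^{(t)}-g^{(t)}\|_1\le A_tD .\tag{6}$$

For $t=0$, this follows from Lemma A.1(3).

Assume (6) for $t$, and consider one summand of (1) in layer $t+1$. Write it as $u\odot T_Wv$ on input $X$ and as $u'\odot T_Vv'$ on input $Y$. The signals $u,v,u',v'$ are bounded by $M_t$, and both $\|u-u'\|_1$ and $\|v-v'\|_1$ are at most $LA_tD$.

Since $|W|,|V|\le1$, we have $\|T_Wh\|_\infty,\|T_Vh\|_\infty\le\|h\|_1$ for every signal $h$. Each summand is therefore bounded by $M_t^2$. Moreover,

$$u\odot T_Wv-u'\odot T_Vv'=(u-u')\odot T_Wv+u'\odot T_W(v-v')+u'\odot T_{W-V}v' .$$

The first two terms on the right each have $L^1$ norm at most $LM_tA_tD$. By Lemma A.1(2), the third has $L^1$ norm at most $4p_tM_t^2D$. Adding the $K$ summands and applying $\mu^{(t+1)}$ proves (6) for $t+1$.

By (6) and Lemma A.1(3),

$$\|\Theta_t(X)-\Theta_t(Y)\|_\square\le A_tD,\qquad|\Theta(X)-\Theta(Y)|\le LA_TD,\qquad|\Theta(X)|\le B+LR_T .$$

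A change of variables in (1) gives $\Theta_t(Y^\phi)=\Theta_t(Y)^\phi$ and $\Theta(Y^\phi)=\Theta(Y)$. Replace $Y$ by $Y^\phi$ and take the infimum over $\phi$. The theorem follows with

$$L_{\mathcal H_t}=A_t,\qquad L_{\mathcal H}=LA_T,\qquad B_{\mathcal H}=B+LR_T.$$

By the recursion, these are polynomials in $K,B,L,r$ with nonnegative coefficients. ∎

## E The Generalization Theorem

We use Hoeffding's inequality [4] in the following form. If $\bar S$ is the average of $N$ independent $[-1,1]$-valued random variables and $\tau>0$, then $\mathbb P(\mathbb E\bar S-\bar S>\tau)\le e^{-N\tau^2/2}$.

*Proof of Theorem 5.2.* List the $\kappa(\epsilon)$ centers of a cover of $\widetilde{\mathcal X}$. Let $\mathcal Z\subset\mathcal P$ be the set of all pairs consisting of a center and a label, so that $s:=\#\mathcal Z=2^C\kappa(\epsilon)$. Define the Borel map $\pi:\mathcal P\to\mathcal Z$ by moving the input to the first center within distance $\epsilon$ and keeping the label. For a bounded Borel function $F$ on $\mathcal P$, put

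$$\Delta(F)=\int F\,d\nu-\frac1N\sum_{i=1}^NF(X_i,C_i),\qquad\text{and let}\quad\tau=\sqrt{\frac{2(s\ln2+\ln(1/p))}{N}} .$$

For each of the $2^s$ functions $\sigma:\mathcal Z\to\{\pm1\}$, Hoeffding's inequality gives $\mathbb P(\Delta(\sigma\circ\pi)>\tau)\le2^{-s}p$. So the measurable event that $\Delta(\sigma\circ\pi)\le\tau$ for all $\sigma$ has probability at least $1-p$.

If $g:\mathcal Z\to[-1,1]$, then both $g$ and $-g$ are convex combinations of such functions $\sigma$. Since $\Delta$ is linear, on this event $|\Delta(g\circ\pi)|\le\tau$ for every such $g$.

Now let $\Upsilon\in\mathrm{Lip}$ and $F(x,y)=\mathcal E(\Upsilon(x),y)$. The assumptions on $\mathcal E$ and $\Upsilon$ give $|F|\le B_*$ and $|F-F\circ\pi|\le\epsilon L_*$ everywhere. On the same event, therefore,

$$|\mathcal R(\Upsilon)-\hat{\mathcal R}(\Upsilon)|\le|\Delta(F-F\circ\pi)|+|\Delta(F\circ\pi)|\le2\epsilon L_*+B_*\tau .\qquad∎$$
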